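\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Sf}{\widehat{\Sigma}_f}
\newcommand{\Sg}{\widehat{\Sigma}_g}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf\Large The Best-Iterate Objective Error of the Majorized ADMM\\
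Has Sharp Exponent $7/10$ in Finite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Sun and Toh studied a majorized alternating direction method of multipliers (ADMM) with indefinite proximal terms for finite dimensional $2$-block convex composite problems that have a KKT point. For step-lengths $\tau\in(0,(1+\sqrt5)/2)$, and under lower bounds on the proximal terms, they proved that the smallest absolute objective error among the first $k$ iterates is $o(k^{-1/2})$. We show that the supremum of the exponents that can replace $1/2$ is $7/10$. Under their hypotheses, this error is $O(k^{-7/10+\eps})$ for every $\eps>0$, with a constant that depends on the dimension. Conversely, for every such $\tau$ and every $\eps\in(0,1)$, there is a single problem of dimension $O(1/\eps)$ on which, with zero proximal terms and a suitable starting point, it exceeds $k^{-7/10-\eps}$ for infinitely many $k$. The construction also shows that their $o(1/k)$ bound on the squared KKT residual cannot be improved by any prescribed factor tending to zero.
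\end{abstract}

{\small
\noindent{\bf Keywords.} Alternating direction method of multipliers, Indefinite proximal terms, Non-ergodic iteration-complexity, Lower bounds, Exponential polynomials

\smallskip
\noindent{\bf AMS subject classifications.} 90C25, 65K05, 47H09, 90C60}

\section{Introduction}\label{sec:intro}

Let ${\cal X}$, ${\cal Y}$ and ${\cal Z}$ be finite dimensional Euclidean spaces. This paper concerns the problem
\begin{equation}\label{P}
F^*:=\min_{x\in{\cal X},\,y\in{\cal Y}}\big\{F(x,y):=p(x)+f(x)+q(y)+g(y)\;\big|\;A^*x+B^*y=c\big\}.
\end{equation}
Here $p$ and $q$ are closed proper convex functions, $f$ and $g$ are convex and have Lipschitz gradients, $A:{\cal Z}\to{\cal X}$ and $B:{\cal Z}\to{\cal Y}$ are linear, and $c\in{\cal Z}$.

The alternating direction method of multipliers (ADMM) \cite{GlM,GaM} minimizes the augmented Lagrangian of \eqref{P} in $x$, then in $y$, and then moves the multiplier $z$ with a step-length $\tau$. Fazel et al.\ \cite{FPST} analyzed it with positive semidefinite proximal terms in both subproblems. Li, Sun and Toh \cite{LST} replaced $f$ and $g$ by quadratic majorants and allowed the proximal terms to be indefinite. Their method, the Majorized iPADMM, is recalled in Section~\ref{sec:alg}. For its iterates $(x^k,y^k,z^k)$, put
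\[
e_k:=F(x^k,y^k)-F^*,\qquad r^k:=A^*x^k+B^*y^k-c,
\]
and define the Karush--Kuhn--Tucker (KKT) residual $R_k\ge0$ by
\[
R_k^2:=\dist^2\big(0,\partial p(x^k)+\nabla f(x^k)+Az^k\big)+\dist^2\big(0,\partial q(y^k)+\nabla g(y^k)+Bz^k\big)+\|r^k\|^2 .
\]
Under the hypotheses recalled in Section~\ref{sec:prelim}, the non-ergodic complexity theorem \cite[Theorem 5.1]{LST} gives
\begin{equation}\label{LST}
\min_{1\le i\le k}R_i^2=o(1/k)\qquad\text{and}\qquad \min_{1\le i\le k}|e_i|=o(k^{-1/2}).
\end{equation}
We ask how far these two estimates can be improved with the algorithm and the hypotheses unchanged.

The exponent $1/2$ is the standard one in the non-ergodic theory. For the classical ADMM with $\tau=1$, He and Yuan \cite{HY} bounded the squared successive differences by $O(1/k)$. Davis and Yin \cite{DY1} proved $|e_k|+\|r^k\|=o(k^{-1/2})$ and gave infinite dimensional examples in which the exponent for $\|r^k\|$ cannot be raised. In \cite[Section 6.2]{DY2}, while working under regularity assumptions, they asked for a best-iterate rate for the objective error. Jin \cite{Jin} treated the proximal ADMM, and Cui et al.\ \cite{CLST} obtained the first estimate in \eqref{LST} for coupled objectives. Recently Chen et al.\ \cite{CSYZZ} constructed problems of fixed dimension, depending on a horizon $K$, whose KKT residual at iteration $K$ is at least of order $K^{-1/2}$. Faster rates are known for averaged iterates \cite{MS,DY1}, for accelerated variants \cite{LL,ZLZ}, and under metric subregularity \cite{ZWZ}. We know of no published exponent above $1/2$ for the second estimate in \eqref{LST} in its full generality.

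We prove that the critical exponent in that estimate is $7/10$. Firstly, under the hypotheses of \cite[Theorem 5.1]{LST}, every problem satisfies
\begin{equation}\label{up}
\min_{1\le i\le k}|e_i|=O(k^{-7/10+\eps})\qquad\text{for every }\eps>0
\end{equation}
(Theorem~\ref{thm:upper}). The constant depends on the dimension, and our proof does not make it explicit. Secondly, for every $\tau\in(0,(1+\sqrt5)/2)$ and $\eps\in(0,1)$, there are one problem of dimension $O(1/\eps)$ and one starting point for which the method with zero proximal terms satisfies
\begin{equation}\label{low}
\min_{1\le i\le k}|e_i|>k^{-7/10-\eps}\qquad\text{for infinitely many }k
\end{equation}
(Theorem~\ref{thm:single}). The same theorem shows that the first estimate in \eqref{LST} cannot be improved by any prescribed factor tending to zero. Thus the objective error and the KKT residual have different critical exponents, although \cite{LST} deduces the bound on one from the bound on the other.

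The number $7/10$ arises as follows. The iterates are infeasible, so $e_i$ can have either sign. Suppose that $|e_i|\ge\delta$ for $k<i\le2k$ and that $e_i$ changes sign $N\ge1$ times there. Each change is a jump of size at least $2\delta$, and we show that this forces $N\delta^2=O(1/k)$. The partial sums of $e_i$ are bounded, which gives $k\delta=O(N)$ and would lead only to the exponent $2/3$. Our main step is the stronger estimate
\[
k^{1-\eps}\delta=O(N^{3/4}).
\]
It holds because, in finite dimensions, the partial sums locally resemble exponential polynomials of bounded order. Such functions turn smoothly, and each sharp turn uses up a definite amount of the contraction available to the iteration. Eliminating $N$ gives \eqref{up}. For \eqref{low} we construct an orbit for which both estimates are nearly equalities.

Section~\ref{sec:prelim} lists the assumptions and some known tools. Section~\ref{sec:alg} states the method and derives the properties of its iterates that we need. The upper bound is proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

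\medskip
{\bf Notation.}
\begin{itemize}
\item For a self-adjoint operator $G$, possibly indefinite, $\|v\|_G^2:=\ip{v}{Gv}$.
\item For a sequence $\{v^k\}$, $\Delta v^k:=v^k-v^{k-1}$. For $t\in\R$, $t_+:=\max(t,0)$.
\item The length of an interval $J$ is $|J|$. We identify $\mathbb{C}$ with the Euclidean plane.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Let $\sigma>0$ be the penalty parameter, and let $S$ and $T$ be self-adjoint operators on ${\cal X}$ and ${\cal Y}$. We use the hypotheses of \cite[Theorem 5.1]{LST}, except that the constraint qualification there is replaced by its consequence, the existence of a KKT point.

\begin{assumption}\label{as:smooth}
The operators $0\preceq\Sigma_f\preceq\Sf$ satisfy
\[
\tfrac12\|x-x'\|_{\Sigma_f}^2\le f(x)-f(x')-\ip{\nabla f(x')}{x-x'}\le\tfrac12\|x-x'\|_{\Sf}^2\qquad\forall\,x,x'\in{\cal X},
\]
and the operators $0\preceq\Sigma_g\preceq\Sg$ satisfy the same inequalities for $g$.
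\end{assumption}

\begin{assumption}\label{as:kkt}
There is a point $\bar w=(\bar x,\bar y,\bar z)$ such that
\[
0\in\partial p(\bar x)+\nabla f(\bar x)+A\bar z,\qquad 0\in\partial q(\bar y)+\nabla g(\bar y)+B\bar z,\qquad A^*\bar x+B^*\bar y=c .
\]
\end{assumption}

\begin{assumption}\label{as:par}
We have $\tau\in(0,(1+\sqrt5)/2)$. With $\tau_1:=\min(\tau,\tau^{-1})$ and $\tau_2:=\min(\tau,1+\tau-\tau^2)$, there is $\alpha\in(\tau/(1+\tau_1),1]$ such that
\begin{align*}
\Sf+S&\succeq0, & H_f&:=\tfrac12\Sigma_f+S+\tfrac12(1-\alpha)\sigma AA^*\succ0,\\
\tfrac12\Sg+T&\succeq0, & M_g&:=\tfrac12\Sigma_g+T+\tau_2\alpha\sigma BB^*\succ0 .
\end{align*}
\end{assumption}

The following is a standard form of cocoercivity.

\begin{lemma}\label{lem:coco}
Under Assumption~\ref{as:smooth}, for all $x,x',h\in{\cal X}$,
\[
\ip{\nabla f(x)-\nabla f(x')}{x-x'+h}\ge-\tfrac14\|h\|_{\Sf}^2 ,
\]
and likewise for $g$.
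\end{lemma}
\begin{proof}
Bounding $f(x+h/2)$ from below at $x'$ and from above at $x$ gives
\[
f(x')+\ip{\nabla f(x')}{x-x'+h/2}\le f(x)+\ip{\nabla f(x)}{h/2}+\tfrac18\|h\|_{\Sf}^2 .
\]
Add to this the same inequality for the triple $(x',x,-h)$.
\end{proof}

We shall use two known results. For positive semidefinite matrices $G,G'$ and the operator norm,
\begin{equation}\label{sqrt}
\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2};
\end{equation}
see \cite[Theorem X.1.1]{Bh}. Kirszbraun's theorem \cite{Ki} states that a nonexpansive map from a subset of $\R^d$ into $\R^d$ has a nonexpansive extension to $\R^d$.

\section{The Majorized iPADMM and its basic properties}\label{sec:alg}

Put
\[
\cS:=\Sf+S,\qquad \cT:=\Sg+T,\qquad \cM:={\rm Diag}\big(\cS,\;\cT+\sigma BB^*,\;(\tau\sigma)^{-1}I\big).
\]
All three operators are positive semidefinite under Assumption~\ref{as:par}.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{{\bf Majorized iPADMM \cite{LST}.} Start from $w^0=(x^0,y^0,z^0)\in{\rm dom}(p)\times{\rm dom}(q)\times{\cal Z}$. For $k\ge1$, obtain $w^k=(x^k,y^k,z^k)$ from
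\begin{align*}
x^k&=\argmin_x\;p(x)+\ip{\nabla f(x^{k-1})+Az^{k-1}}{x}+\tfrac\sigma2\|A^*x+B^*y^{k-1}-c\|^2+\tfrac12\|x-x^{k-1}\|_{\cS}^2,\\
y^k&=\argmin_y\;q(y)+\ip{\nabla g(y^{k-1})+Bz^{k-1}}{y}+\tfrac\sigma2\|A^*x^k+B^*y-c\|^2+\tfrac12\|y-y^{k-1}\|_{\cT}^2,\\
z^k&=z^{k-1}+\tau\sigma r^k .
\end{align*}}}
\medskip

Assumptions~\ref{as:smooth}--\ref{as:par} are in force in this section. The positive constants $C$ and $c_0$ depend only on $\sigma,\tau,\alpha$, the norms of $A,B,S,T,\Sf,\Sg$, and the least eigenvalues of $H_f$ and $M_g$. We call these quantities the \emph{parameters}. The value of $C$ may change from line to line.

Both subproblems are strongly convex. With $\tilde z^k:=z^{k-1}+\sigma r^k$, their solutions are characterized by
\begin{equation}\label{opt}
\begin{aligned}
a^k&:=-\nabla f(x^{k-1})-A\tilde z^k+\sigma AB^*\Delta y^k-\cS\Delta x^k\in\partial p(x^k),\\
b^k&:=-\nabla g(y^{k-1})-B\tilde z^k-\cT\Delta y^k\in\partial q(y^k).
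\end{aligned}
\end{equation}
A sequence generated by the method is called a \emph{run}. The constant sequence $\bar w$ is a run, and so is every shift $\{w^{k+n}\}_{k\ge0}$ of a run.

We first compare two runs. Let $v=\{v^k\}$ be their difference. From here to the end of the proof of Lemma~\ref{lem:two}, the symbols $x^k,y^k,z^k,\tilde z^k,r^k$ denote differences between the two runs, so that $r^k=A^*x^k+B^*y^k$ and $\Delta z^k=\tau\sigma r^k$. For $k\ge1$, define
\begin{align*}
P_k(v)&:=-\ip{A\tilde z^k-\sigma AB^*\Delta y^k+\cS\Delta x^k}{x^k}+\tfrac14\|\Delta x^k\|_{\Sf}^2,\\
Q_k(v)&:=-\ip{B\tilde z^k+\cT\Delta y^k}{y^k}+\tfrac14\|\Delta y^k\|_{\Sg}^2,\\
V_k(v)&:=\|v^k\|_{\cM}^2+(1-\alpha\tau_1)\sigma\|r^k\|^2+\alpha\|\Delta y^k\|_{\cT}^2 .
\end{align*}
Thus $Q_k(v)$ is a fixed quadratic form $\mathsf Q$ evaluated at $(\tilde z^k,y^k,\Delta y^k)$. For $k\ge2$, let $Q_k(\Delta v)$ be the value of $\mathsf Q$ at $(\Delta\tilde z^k,\Delta y^k,\Delta y^k-\Delta y^{k-1})$. The next lemma adapts the computation in \cite[Section 3]{LST} to two runs. The term $Q_k(\Delta v)$ has to be kept, because it can now be negative.

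\begin{lemma}\label{lem:two}
Let $v$ be the difference of two runs. For $k\ge1$,
\begin{equation}\label{two1}
P_k(v)\ge0,\qquad Q_k(v)\ge0,\qquad \ip{v^k}{\cM\Delta v^k}\le C\|\Delta v^k\|^2,\qquad \|v^k\|^2\le CV_k(v).
\end{equation}
For $k\ge2$,
\begin{equation}\label{two2}
V_{k-1}(v)-V_k(v)\ge2P_k(v)+2Q_k(v)+2\alpha Q_k(\Delta v)+c_0\|\Delta v^k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first two inequalities in \eqref{two1} follow from \eqref{opt}, the monotonicity of $\partial p$ and $\partial q$, and Lemma~\ref{lem:coco}. Substituting $A^*x^k=r^k-B^*y^k$ and $\tilde z^k=z^k+(1-\tau)\sigma r^k$, we get
\begin{equation}\label{PQ}
P_k(v)+Q_k(v)=-\ip{v^k}{\cM\Delta v^k}-(1-\tau)\sigma\|r^k\|^2+\sigma\ip{r^k}{B^*\Delta y^k}+\tfrac14\|\Delta x^k\|_{\Sf}^2+\tfrac14\|\Delta y^k\|_{\Sg}^2 .
\end{equation}
This gives the third inequality, since $r^k=\Delta z^k/(\tau\sigma)$. The fourth holds because $V_k(v)$ dominates $\|y^k\|_{M_g}^2$ and $(\tau\sigma)^{-1}\|z^k\|^2$, while
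\[
\|x^k\|_{H_f}^2\le\|x^k\|_{\cS}^2+(1-\alpha)\sigma\big(\|r^k\|^2+\|B^*y^k\|^2\big)\le V_k(v).
\]

To prove \eqref{two2}, put $Y:=(1-\tau)\sigma\|r^k\|^2+\sigma\|r^k-B^*\Delta y^k\|^2$ and rewrite \eqref{PQ} as
\begin{equation}\label{Mid}
\|v^{k-1}\|_{\cM}^2-\|v^k\|_{\cM}^2=2P_k(v)+2Q_k(v)+\|\Delta x^k\|_{\frac12\Sf+S}^2+\|\Delta y^k\|_{\frac12\Sg+T}^2+Y .
\end{equation}
We bound $Y$ in two ways. Since $r^k-B^*\Delta y^k=r^{k-1}+A^*\Delta x^k$,
\begin{equation}\label{Y1}
Y\ge\sigma\big[(1-\tau)\|r^k\|^2-\|r^{k-1}\|^2+\tfrac12\|A^*\Delta x^k\|^2\big].
\end{equation}
Next, the definition of $Q_k(\Delta v)$ and $\frac12\Sg+T\succeq0$ give
\[
-2\ip{\Delta\tilde z^k}{B^*\Delta y^k}\ge2Q_k(\Delta v)+\|\Delta y^k\|_{\cT}^2-\|\Delta y^{k-1}\|_{\cT}^2 .
\]
Expand the square in $Y$ and insert $\sigma r^k=\Delta\tilde z^k+(1-\tau)\sigma r^{k-1}$ in the cross term. As $(1-\tau)^2=(1-\tau_1)(1-\tau_2)$, Young's inequality yields
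\begin{equation}\label{Y2}
\begin{aligned}
Y\ge{}&2Q_k(\Delta v)+\|\Delta y^k\|_{\cT}^2-\|\Delta y^{k-1}\|_{\cT}^2\\
&+\sigma\big[(2-\tau)\|r^k\|^2-(1-\tau_1)\|r^{k-1}\|^2+\tau_2\|B^*\Delta y^k\|^2\big].
\end{aligned}
\end{equation}
Use \eqref{Y1} and \eqref{Y2} in \eqref{Mid} with the weights $1-\alpha$ and $\alpha$. We obtain \eqref{two2} with its last term replaced by
\[
\|\Delta x^k\|_{H_f}^2+\|\Delta y^k\|_{M_g}^2+\big(\alpha(1+\tau_1)-\tau\big)\sigma\|r^k\|^2 .
\]
By Assumption~\ref{as:par}, this is at least $c_0\|\Delta v^k\|^2$.
\end{proof}

We return to a single run $w=\{w^k\}$ and put
\begin{equation}\label{D}
D:=V_1(w-\bar w)^{1/2}+\|\bar z\|,\qquad \gamma_k:=e_k+\ip{\bar z}{r^k}.
\end{equation}
Assumption~\ref{as:kkt} gives $\gamma_k\ge0$. In Part (c) below, the unsigned term in \eqref{two2} is removed by summing over all shifts of the run. Weighted sums of monotonicity inequalities over time lags are a classical device in control theory \cite{ZF}.

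\begin{proposition}\label{prop:basic}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:par} hold. Every run has the following properties.
\begin{itemize}
\item[(a)] $\sup_{k\ge1}\|w^k-\bar w\|^2+\sum_{k\ge2}\big(\|\Delta w^k\|^2+\gamma_k\big)\le CD^2$.
\item[(b)] $\ip{w^i-w^j}{\cM(\Delta w^i-\Delta w^j)}\le C\big(\|\Delta w^i\|^2+\|\Delta w^j\|^2\big)$ for all $i,j\ge1$.
\item[(c)] $\sum_{i>k}(e_i-e_{i-1})^2\le CD^4/k$ for all $k\ge3$.
\end{itemize}
\end{proposition}

\begin{proof}
For $n\ge0$, let $v_n:=\{w^{k+n}-w^k\}_{k\ge0}$ and $Q_k^n:=Q_k(v_n)\ge0$. Part (b) is the third inequality of \eqref{two1} for $v_{|i-j|}$.

For Part (a), take $v=w-\bar w$. Then $Q_k(\Delta v)=Q_{k-1}^1\ge0$. By \eqref{two2}, $V_k(v)\le D^2$, and the sum of $P_k(v)+Q_k(v)+\|\Delta w^k\|^2$ over $k\ge2$ is at most $CD^2$. Moreover,
\[
(p+f)(x^k)-(p+f)(\bar x)\le\ip{a^k+\nabla f(x^{k-1})}{x^k-\bar x}+\tfrac12\|\Delta x^k\|_{\Sf}^2 ,
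\]
and similarly for $q+g$. Hence $\gamma_k\le P_k(v)+Q_k(v)+C\|\Delta w^k\|^2$, which proves (a).

For Part (c), let $\pi^k:=(\tilde z^k,y^k,\Delta y^k)$, so that $Q_k^n=\mathsf Q(\pi^{k+n}-\pi^k)$. For $k\ge2$ and $n\ge1$, polarization gives
\[
Q_k(\Delta v_n)=Q_k^n+Q_{k-1}^n-Q_{k-1}^{n+1}-Q_k^{n-1}+Q_{k+n-1}^1+Q_{k-1}^1 .
\]
Define
\[
\overline Q_k:=\sum_{n\ge1}2^{-n}Q_k^n,\qquad U_k:=2\overline Q_k+\sum_{n\ge1}2^{-n}V_k(v_n).
\]
The series converge because the run is bounded. Since $Q_k^0=0$,
\[
\sum_{n\ge1}2^{-n}Q_k(\Delta v_n)\ge\overline Q_k+\overline Q_{k-1}-2\overline Q_{k-1}-\tfrac12\overline Q_k\ge-\overline Q_{k-1}.
\]
Summing \eqref{two2} for $v=v_n$ with the weights $2^{-n}$, and using $\alpha\le1$, we get
\[
U_{k-1}-U_k\ge\tfrac12c_0\|\Delta w^{k+1}-\Delta w^k\|^2\qquad(k\ge2).
\]
Both $Q_k^n$ and $V_k(v_n)$ are at most $Cn\sum_{j=0}^n\|\Delta w^{k+j}\|^2$. So $\sum_{k\ge2}U_k\le CD^2$ by (a), and $U_k\le CD^2/k$ for $k\ge2$ because $U_k$ is nonincreasing. Also $\|\Delta w^{k+1}\|^2\le CU_k$ by \eqref{two1}. Therefore
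\begin{equation}\label{second}
\|\Delta w^k\|^2+\sum_{i>k}\|\Delta w^i-\Delta w^{i-1}\|^2\le CD^2/k\qquad(k\ge3).
\end{equation}

By \eqref{opt}, the vector $s^i:=(a^i+\nabla f(x^i)+Az^i,\;b^i+\nabla g(y^i)+Bz^i)$ satisfies $\|s^i\|\le C\|\Delta w^i\|$. The convexity of $F$ gives
\[
\ip{s^{i-1}}{(\Delta x^i,\Delta y^i)}-\ip{z^{i-1}}{\Delta r^i}\le e_i-e_{i-1}\le\ip{s^i}{(\Delta x^i,\Delta y^i)}-\ip{z^i}{\Delta r^i}.
\]
Since $\|z^i\|\le CD$ and $\tau\sigma\Delta r^i=\Delta z^i-\Delta z^{i-1}$, it follows that
\[
|e_i-e_{i-1}|\le C\big(\|\Delta w^i\|^2+\|\Delta w^{i-1}\|^2\big)+CD\|\Delta w^i-\Delta w^{i-1}\| .
\]
Square this, sum over $i>k$, and apply (a) and \eqref{second}.
\end{proof}

\section{The analysis of iteration-complexity}\label{sec:upper}

We first prove an estimate for nearly nonexpansive curves in $\R^d$, and then apply it to the iterates.

\subsection{Sign changes along a nearly nonexpansive curve}

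\begin{definition}\label{def:conf}
A \emph{configuration} in $\R^d$ consists of an integer $K\ge1$, a number $\delta>0$, a vector $u\in\R^d$, a step function $\gamma\ge0$ on $[0,K]$, and continuous functions $\omega:[0,K]\to\R^d$ and $E:[0,K]\to\R$ that are affine between consecutive integers. We require $\|u\|\le1$, $\|\omega(t)\|\le1$, $\int_0^K\gamma\le1$ and, for all nonintegers $s,t$,
\begin{gather}
\ip{\omega(t)-\omega(s)}{\omega'(t)-\omega'(s)}\le\gamma(s)+\gamma(t),\label{c1}\\
|E'(t)-\ip{u}{\omega'(t)}|\le\gamma(t),\qquad |E'(t)|\ge\delta .\label{c2}
\end{gather}
\end{definition}

In this subsection, subintervals of $[0,K]$ are closed and have positive length. We write $\osc J:=\max_JE-\min_JE$, so that $0<\osc J\le3$ by \eqref{c2}.

For a lag $\ell$, let $G_\ell(t):=\|\omega(t+\ell)-\omega(t)\|^2$. This function takes values in $[0,4]$, and its positive variation is at most $4$ by \eqref{c1}. Its total variation is therefore at most $12$. For $J=[a,b]$ and $0\le\ell\le|J|$, define
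\[
\Theta_J(\ell):=\int_a^{b-\ell}|G_\ell'(t)|\,dt,\qquad \nu(J):=\int_J\gamma+\int_0^{|J|}\frac{\Theta_J(\ell)}{1+\ell}\,d\ell .
\]
Thus $\Theta_J$ measures how far time shifts within $J$ are from being isometries of the curve. For nonoverlapping $J_i\subseteq J$ we have $\sum_i\nu(J_i)\le\nu(J)$. Moreover,
\begin{equation}\label{nu}
\nu([0,K])\le1+12\log(1+K),\qquad \int_J\gamma\le\nu(J)^{1/2},\qquad \frac1{|J|}\int_0^{|J|}\Theta_J\le2\nu(J)\ \text{ if }|J|\ge1 .
\end{equation}

The first lemma is an approximate version of Tur\'an's inequality for exponential sums (see \cite{Na}). As in the classical case, it comes from a linear recurrence with bounded coefficients.

\begin{lemma}\label{lem:turan}
There is a constant $C_d$ such that, for every configuration in $\R^d$, every $J$ with $|J|\ge1$ and every $E_0\in\R$,
\[
\max_J|E-E_0|\le C_d\Big(\frac1{|J|}\int_J|E-E_0|+\nu(J)^{1/2}\Big).
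\]
\end{lemma}

\begin{proof}
Let $s$ lie in the left half of $J$; for the right half, take the steps below to the left. For $0<\ell\le|J|/(2d+2)$, put
\[
v_j:=\omega(s+(j+1)\ell)-\omega(s+j\ell)\quad(0\le j\le d),\qquad \Theta:=\sum_{j=1}^d\Theta_J(j\ell).
\]
Consider the square matrices $X=(v_0,\dots,v_{d-1})$ and $Y=(v_1,\dots,v_d)$. By polarization, the entries of $X^*X$ are fixed linear combinations of squared distances between the points $\omega(s+j\ell)$, $0\le j\le d$. The entries of $Y^*Y$ are the same combinations after a shift by $\ell$. Hence $\|Y^*Y-X^*X\|\le C_d\Theta$.

By \eqref{sqrt} and the polar decompositions of $X$ and $Y$, there is an orthogonal matrix $U$ with $\|Y-UX\|\le C_d\Theta^{1/2}$. So $\|v_j-U^jv_0\|\le C_d\Theta^{1/2}$ for $j\le d$. The coefficients $c_0,\dots,c_d$ of the characteristic polynomial of $U$ satisfy $|c_0|=1$ and $|c_j|\le2^d$. By the Cayley--Hamilton theorem, $\|\sum_jc_jv_j\|\le C_d\Theta^{1/2}$. Taking the inner product with $u$ and using \eqref{c2}, we get
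\[
|E(s)-E_0|\le C_d\Big(\sum_{j=1}^{d+1}|E(s+j\ell)-E_0|+\Theta^{1/2}+\int_J\gamma\Big).
\]
Average over $\ell$, and use Jensen's inequality and \eqref{nu}.
\end{proof}

Call $[a,b]$ a \emph{level interval} if $E(a)=E(b)$. The next lemma is a variant of the rising sun lemma of F.~Riesz.

\begin{lemma}\label{lem:sun}
Every interval $I$ contains finitely many nonoverlapping level intervals $J_i$ outside which $E$ coincides with a monotone function $\widetilde E:I\to E(I)$. In particular, $\delta\big(|I|-\sum_i|J_i|\big)\le\osc I$.
\end{lemma}

\begin{proof}
Let $I=[a,b]$ and, by symmetry, $E(a)\le E(b)$. Put $\widetilde E(t):=\min\{E(b),\max_{[a,t]}E\}$. This function is continuous, nondecreasing and piecewise affine. It equals $E$ at $a$ and $b$, and it is locally constant on $\{\widetilde E\ne E\}$. Let the $J_i$ be the closures of the components of that set. Outside them, $\widetilde E'\ge\delta$ almost everywhere.
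\end{proof}

Fix $\eps\in(0,1/2)$. Call a level interval $J$ \emph{extremal} if
\begin{equation}\label{ext}
\sum_i\Big(\frac{|J_i|}{|J|}\Big)^{1-\eps}\Big(\frac{\osc J}{\osc J_i}\Big)^{1/2}\le2
\end{equation}
for every finite family of nonoverlapping level intervals $J_i\subseteq J$. This condition excludes rapid oscillation on a substantial part of $J$, and it also excludes a smooth extremum. In finite dimensions, one of the two must occur on a long level interval unless $\nu(J)$ is large.

\begin{lemma}\label{lem:core}
There is a constant $C=C(d,\eps)$ such that every extremal interval $J$ of every configuration in $\R^d$ has the following properties.
\begin{itemize}
\item[(a)] $\delta|J|\le C\osc J$.
\item[(b)] Either $|J|\le C$ or $(\osc J)^2\le C\nu(J)$.
\end{itemize}
\end{lemma}

\begin{proof}
Divide $J$ into $M$ equal parts and apply Lemma~\ref{lem:sun} to each. The resulting level intervals have length at most $|J|/M$, so \eqref{ext} gives
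\begin{equation}\label{cover}
\sum_i|J_i|\le2M^{-\eps}|J| .
\end{equation}
If $M^\eps\ge4$, then $\delta|J|/2\le M\osc J$. This proves (a).

Suppose that (b) fails for every $C$. Then there is a sequence of configurations in $\R^d$, indexed by $n$, with extremal intervals $J_n=[a_n,b_n]$ such that
\[
|J_n|\to\infty\qquad\text{and}\qquad \nu_n:=\nu(J_n)/(\osc J_n)^2\to0 .
\]
For $t\in[0,1]$, put
\[
h_n(t):=\frac{E_n(a_n+t|J_n|)-E_n(a_n)}{\osc J_n},\qquad \Omega_n(t):=\frac{\omega_n(a_n+t|J_n|)}{\osc J_n}.
\]
Each $h_n$ has oscillation $1$ and vanishes at $0$ and $1$.

\smallskip
\emph{Step 1: compactness.} By \eqref{cover}, for every $M$ each $h_n$ lies within $4M^{-\eps}$, in $L^1(0,1)$, of a function bounded by $1$ with total variation at most $M$. These functions form a precompact subset of $L^1(0,1)$ by Helly's selection theorem. So $\{h_n\}$ is totally bounded, and we may assume that $h_n\to h$ in $L^1(0,1)$.

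\smallskip
\emph{Step 2: the limit is analytic.} This step follows the classical description of finite dimensional translation invariant spaces; compare \cite{AK}. Fix $\lambda\in(0,1)$ and a smooth $\varphi\ge0$ with support in $(0,\lambda)$ and integral $1$. The $d+1$ vectors $\int\varphi^{(j)}\Omega_n$, $1\le j\le d+1$, are linearly dependent. Hence $\int\psi_n\Omega_n=0$ for some $\psi_n=\sum_{j=1}^{d+1}c_{n,j}\varphi^{(j)}$ with a unit coefficient vector. Since $\int\psi_n=0$, for $0\le t\le1-\lambda$ we have
\[
\Big\|\int\psi_n(s)\Omega_n(t+s)\,ds\Big\|^2=-\frac12\iint\psi_n(s)\psi_n(s')\,\|\Omega_n(t+s)-\Omega_n(t+s')\|^2\,ds\,ds' .
\]
The right side vanishes at $t=0$. As $t$ varies, the squared distance in it changes by at most $\Theta_{J_n}(|J_n||s-s'|)/(\osc J_n)^2$. By \eqref{nu}, the left side is therefore at most $2\|\psi_n\|_\infty^2\nu_n$, which tends to $0$. By \eqref{c2} and \eqref{nu}, the oscillation of $h_n-\ip{u_n}{\Omega_n}$ is at most $\nu_n^{1/2}$. Passing to the limit along a subsequence, we find a unit vector $(c_1,\dots,c_{d+1})$ with
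\[
\sum_{j=1}^{d+1}(-1)^jc_j\frac{d^j}{dt^j}\int\varphi(s)h(t+s)\,ds=0\qquad(0<t<1-\lambda).
\]
Now let $\lambda\to0$ along a sequence for which these unit vectors converge. Then $h$ solves a nontrivial linear differential equation with constant coefficients on $(0,1)$, in the sense of distributions. After a change on a null set, $h$ is an exponential polynomial.

\smallskip
\emph{Step 3: uniform convergence.} Let $I\subseteq[0,1]$ be an interval and $t_I\in I$. Since $|J_n|\to\infty$, Lemma~\ref{lem:turan} applies for large $n$ to the corresponding subinterval of $J_n$. It gives
\[
\limsup_{n\to\infty}\,\max_I|h_n-h(t_I)|\le\frac{C_d}{|I|}\int_I|h-h(t_I)|\le C_d|I|\max_{[0,1]}|h'| .
\]
Using finer and finer partitions of $[0,1]$, we see that $h_n\to h$ uniformly. So $h(0)=h(1)=0$ and $h$ is not constant.

\smallskip
\emph{Step 4: contradiction.} The function $h$ has an extremum at some $t_0\in(0,1)$, say a maximum. By analyticity, $h(t_0)-h(t)$ is asymptotic to a positive multiple of a positive even power of $t-t_0$. For all small $\lambda>0$, both values $h(t_0\pm2\lambda)$ thus lie strictly below both values $h(t_0\pm\lambda)$. Choose a level in between. For large $n$, the function $h_n$ takes this level in $(t_0-2\lambda,t_0-\lambda)$ and in $(t_0+\lambda,t_0+2\lambda)$.

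This gives a level subinterval of $J_n$ of relative length at least $2\lambda$. For large $n$ its relative oscillation is at most $C_h\lambda^2$, where $C_h$ depends only on $h$. By \eqref{ext}, $(2\lambda)^{1-\eps}\le2C_h^{1/2}\lambda$. This is false for small $\lambda$.
\end{proof}

\begin{proposition}\label{prop:signs}
Let $\eps\in(0,1/2)$. Consider a configuration in $\R^d$ in which $E'$ changes sign $N$ times, and suppose that $N\delta^2\le1$. Then
\[
\delta K^{1-2\eps}\le C(d,\eps)\,(N+1)^{3/4}.
\]
\end{proposition}

\begin{proof}
We may assume that $\delta K>6$, and then $N\ge1$. Let $N(J)$ be the number of sign changes in the interior of $J$, and put $\mu(J):=\nu(J)+N(J)/N$. Like $\nu$, the function $\mu$ is superadditive. For a level interval $J$ we have $\mu(J)\ge1/N$, and we define
\[
\Psi(J):=\frac{|J|^{1-\eps}}{(\osc J)^{1/2}\,\mu(J)} .
\]
The function $E$ is affine on a part of $J$ of length at least $\frac12\min(1,|J|)$. So $\osc J\ge\frac\delta2\min(1,|J|)$, and $N\delta^2\le1$ gives
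\begin{equation}\label{short}
\Psi(J)\le\sqrt2\max(1,|J|)\,N\delta^{-1/2}\le\sqrt2\max(1,|J|)\,N^{3/4}/\delta .
\end{equation}
Hence the supremum $\Psi^*$ of $\Psi$ over all level intervals is finite. Choose $J$ with $\Psi(J)\ge\Psi^*/2$. For nonoverlapping level intervals $J_i\subseteq J$,
\[
\sum_i\frac{|J_i|^{1-\eps}}{(\osc J_i)^{1/2}}\le\Psi^*\sum_i\mu(J_i)\le2\Psi(J)\mu(J),
\]
so $J$ is extremal. If the first alternative in Lemma~\ref{lem:core}(b) holds, then $\Psi(J)\le CN^{3/4}/\delta$ by \eqref{short}. Otherwise we may assume $|J|\ge1$, and the two parts of that lemma give
\[
\Psi(J)\le\frac{C(\osc J)^{1/2}}{\delta\,\mu(J)}\le\frac{C}{\delta\,\mu(J)^{3/4}}\le\frac{CN^{3/4}}{\delta}.
\]
In both cases $\Psi^*\le CN^{3/4}/\delta$.

Finally, apply Lemma~\ref{lem:sun} to $[0,K]$. The level intervals $J_i$ it provides have total length at least $K-3/\delta\ge K/2$. Therefore
\[
\frac{K^{1-\eps}}{2\sqrt3}\le\sum_i\frac{|J_i|^{1-\eps}}{(\osc J_i)^{1/2}}\le\Psi^*\mu([0,K])\le\frac{CN^{3/4}}{\delta}\big(2+12\log(1+K)\big),
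\]
and the assertion follows.
\end{proof}

\subsection{The best-iterate objective error}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:par} hold, and let $d:=\dim({\cal X}\times{\cal Y}\times{\cal Z})$. For every $\eps>0$ there is a constant $C_\eps$, depending only on $\eps$, $d$ and the parameters, such that every run of the Majorized iPADMM satisfies
\[
\min_{k<i\le2k}|F(x^i,y^i)-F^*|\le C_\eps D^2\,k^{-7/10+\eps}\qquad\forall\,k\ge3,
\]
where $D$ is defined in \eqref{D}.
\end{theorem}

\begin{proof}
We may assume that $\eps\le1/10$ and that the minimum is positive. Then $D>0$. Let $\Lambda$ be a large constant and $K:=k$. For $j=0,\dots,k$, put
\[
\omega(j):=\frac{\cM^{1/2}(w^{k+j}-\bar w)}{\Lambda D},\qquad E(j):=\frac{1}{(\Lambda D)^2}\sum_{i=k+1}^{k+j}e_i ,
\]
and interpolate linearly. Put also
\[
u:=-\frac{(0,0,\bar z)}{\sqrt{\tau\sigma}\,\Lambda D},\qquad \delta:=\frac{\min_{k<i\le2k}|e_i|}{(\Lambda D)^2},\qquad \gamma(t):=\frac{\gamma_{k+j}+C\|\Delta w^{k+j}\|^2}{(\Lambda D)^2}\quad(j-1<t<j).
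\]
On $(j-1,j)$ we have $E'-\ip{u}{\omega'}=\gamma_{k+j}/(\Lambda D)^2$, which gives \eqref{c2}. On the same interval $\|\omega(t)-\omega(j)\|\le\|\omega'(t)\|$, so Proposition~\ref{prop:basic}(b) gives \eqref{c1} for a suitable $C$. By Proposition~\ref{prop:basic}(a), the remaining conditions of Definition~\ref{def:conf} hold when $\Lambda$ is large in terms of the parameters.

Let $N$ be the number of sign changes of $E'$. At each of them $|e_i-e_{i-1}|\ge2\delta(\Lambda D)^2$. By Proposition~\ref{prop:basic}(c), after enlarging $\Lambda$,
\[
N\delta^2\le1/k .
\]
If $N=0$, then $\delta\le3/k$. If $N\ge1$, Proposition~\ref{prop:signs} gives $\delta k^{1-2\eps}\le C(d,\eps)(k\delta^2)^{-3/4}$, that is, $\delta^{5/2}\le C(d,\eps)k^{-7/4+2\eps}$. In both cases $\delta=O(k^{-7/10+\eps})$, as required.
\end{proof}

\begin{remark}
For a fixed problem, the test $|F(x^k,y^k)-F^*|\le\epsilon$ is thus met within $\epsilon^{-10/7-o(1)}$ iterations, whereas \eqref{LST} gives $o(\epsilon^{-2})$. Like \eqref{LST}, the theorem does not identify the good iterate when $F^*$ is unknown.
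\end{remark}

\section{Lower bounds}\label{sec:lower}

Fix $\sigma>0$ and $\tau\in(0,(1+\sqrt5)/2)$, and put $\kappa:=\max(2,\tau^{-1})$. Our examples have the form
\begin{equation}\label{Pd}
\min_{x\in\R^d\times\R^d,\;y\in\R^d}\big\{p(x)\;\big|\;x-(y,0)=0\big\},
\end{equation}
with $p$ convex and Lipschitz continuous. We take $f=g=q=0$ and $\Sf=\Sg=S=T=0$, so the method is the classical ADMM with step-length $\tau$. Here $AA^*=I$ and $BB^*=I$. Hence Assumptions~\ref{as:smooth} and~\ref{as:par} hold, the latter with any $\alpha\in(\tau/(1+\tau_1),1)$. The constraint qualification of \cite{LST} holds because all the functions are finite.

\subsection{Realizing a sequence as a run}

\begin{definition}
A finite or infinite sequence $\xi^0,\xi^1,\dots$ in $\R^d$ is \emph{admissible} with center $\xi^*$ if
\begin{equation}\label{adm}
\|\xi^i-\xi^j\|^2\le\|\xi^{i-1}-\xi^{j-1}\|^2-\kappa\|\Delta\xi^i-\Delta\xi^j\|^2
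\end{equation}
for all indices $i,j\in\{*,1,2,\dots\}$, with the convention $\xi^{*-1}:=\xi^*$.
\end{definition}

Expanding the squares shows that \eqref{adm} holds exactly when the assignment
\begin{equation}\label{ne}
\xi^{i-1}\mapsto\xi^{i-1}+(1+\kappa)\Delta\xi^i,\qquad i\in\{*,1,2,\dots\},
\end{equation}
is nonexpansive. Admissible sequences are bounded, and their translates are admissible. For any sequence $\xi$, define
\[
\se_k(\xi):=\tfrac12\big(\|\xi^{k-1}\|^2-\|\xi^k\|^2-\tau^{-1}\|\Delta\xi^k\|^2\big).
\]
Translation by a vector $o$ gives
\begin{equation}\label{transl}
\se_k(\xi+o)=\se_k(\xi)-\ip{o}{\Delta\xi^k}.
\end{equation}

We build the objective from the sequence by interpolation, as is done in performance estimation \cite{RTBG}. For $\sigma=\tau=1$, the function below is the Fitzpatrick function \cite{Fi} of the monotone set $\{(\xi^k,-\Delta\xi^k)\}$.

\begin{lemma}\label{lem:real}
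For every admissible sequence $\xi$ in $\R^d$, there are a problem \eqref{Pd} with a KKT point and a run such that
\[
e_k=\sigma\,\se_k(\xi)\qquad\text{and}\qquad\|r^k\|^2=\tau^{-1}\|\Delta\xi^k\|^2
\]
for all indices $k\ge1$ of the sequence. The number $D$ is at most $\|\xi^0\|+\|\xi^*\|$ times a constant depending on $\sigma$ and $\tau$. If the sequence is finite, $p$ is piecewise affine.
\end{lemma}

\begin{proof}
Multiplying $p$ and $z$ by $\sigma$ reduces the claim to $\sigma=1$. For $k\in\{*,1,2,\dots\}$, put $h^k:=-\Delta\xi^k$ and
\[
x^k:=(\xi^k,\;h^k/\sqrt\tau),\qquad a^k:=\big(h^k,\;\sqrt\tau\,\xi^{k-1}-h^k/\sqrt\tau\big).
\]
Write $\se_k=\se_k(\xi)=\ip{\xi^k}{h^k}+\frac12(1-\tau^{-1})\|h^k\|^2$, so that $\se_*=0$. Define
\[
p(x):=\sup_k\big\{\se_k+\ip{a^k}{x-x^k}\big\}.
\]
All the data are bounded, so $p$ is convex and Lipschitz continuous. By direct expansion and \eqref{adm},
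\[
\se_j-\se_i-\ip{a^i}{x^j-x^i}=\tfrac12\big(\|\xi^{i-1}-\xi^{j-1}\|^2-\|\xi^i-\xi^j\|^2-\tau^{-1}\|h^i-h^j\|^2\big)\ge0 .
\]
Thus $p(x^k)=\se_k$ and $a^k\in\partial p(x^k)$.

Set $y^k:=\xi^k$, $z^k:=(0,-\sqrt\tau\,\xi^k)$ and $x^0:=(\xi^0,0)$. Then $r^k=(0,h^k/\sqrt\tau)$, and
\[
a^k+z^{k-1}+x^k-(y^{k-1},0)=0,\qquad B(z^{k-1}+r^k)=0,\qquad z^k=z^{k-1}+\tau r^k .
\]
For $k\ge1$ these identities characterize the three steps of the method. For $k=*$ they say that $(x^*,y^*,z^*)$ is a KKT point, and so $F^*=\se_*=0$. The bound on $D$ follows from these formulas and $\|\xi^1-\xi^*\|\le\|\xi^0-\xi^*\|$.
\end{proof}

\subsection{An orbit that reverses without slowing down}

Fix an integer $L\ge3$, and put
\begin{equation}\label{betaL}
d:=2L+5,\qquad \beta_L:=\frac{7L+2}{10L-6}=\frac7{10}+O(1/L).
\end{equation}
Identify $\R^d$ with $\mathbb{C}\times\R\times\mathbb{C}^{L+1}$, and let $u:=(1,1,0)$. For a large integer $b$, put
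\[
K:=b^{10L-6},\qquad m:=b^{6L},\qquad \delta:=b^{-7L-2}=K^{-\beta_L}.
\]

Our orbit has three components. The first is a slow rotation, whose real part reverses every $m$ steps. The second adds a small cusp at each reversal, so that the velocity in the direction $u$ jumps over zero. The cusps would increase some distances along the orbit. The third component compensates for this: it is a fast rotation on a torus that brakes and shrinks at each cusp.

\begin{proposition}\label{prop:orbit}
For all sufficiently large $b$, there is an admissible sequence $\xi^0,\dots,\xi^K$ in $\R^d$ with center $0$ and $\|\xi^k\|\le2$ such that
\[
0\le\se_k(\xi)\le\delta/2\quad\text{and}\quad|\ip{u}{\Delta\xi^k}|\ge\delta\qquad(1\le k\le K).
\]
Moreover, $\ip{u}{\Delta\xi^k}<0$ for $1\le k\le m$.
\end{proposition}

\begin{proof}
Throughout, $b$ is large, and the constants in $O(\cdot)$ depend only on $L$.

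\smallskip
\emph{Step 1: the curve.} Put
\[
W:=\frac{b^{5L}}{\pi},\qquad \eta:=\frac1{b\sqrt{L+1}},\qquad \mu:=b^3\delta^2W^2,\qquad \lambda_0:=\frac{b^3}{W^2},\qquad \lambda_1:=\frac{b^3\mu}{W}.
\]
Since $L\ge3$, we have
\begin{equation}\label{sizes}
W<m/2,\qquad \mu\le1/2,\qquad \mu/W\le\delta\le1/W,\qquad \lambda_0+\lambda_1=o(\delta).
\end{equation}
With $h(t):=\dist(t,m\Z)$, define
\begin{align*}
\psi(t)&:=\tfrac W2\big(1-h(t)/W\big)_+^2, & \varphi(t)&:=\delta\,{\rm sign}\big(\cos(\pi t/m)\big)\,\psi(t),\\
\theta(t)&:=t+\mu\psi(t), & \Phi(t)&:=(L+1)^{-1/2}\big(e^{{\rm i}\pi b^jt/m}\big)_{j=0}^L,\\
\lambda(t)&:=\lambda_0+\lambda_1e^{-\eta h(t)/(4W)}, & \rho(t)&:=\exp\Big(-\int_0^t\lambda\Big).
\end{align*}
Our sequence is $\xi^k:=\xi(k)$, where
\[
\xi(t):=\big(e^{{\rm i}\pi t/m},\;\varphi(t),\;\rho(t)\Phi(\theta(t))\big).
\]
Clearly $\|\xi(t)\|\le2$. We have $|\psi'|\le1$; the derivative $\psi'$ jumps by $-2$ on $m\Z$, and $0\le\psi''\le1/W$ almost everywhere else. As $K$ is a multiple of $m$,
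\[
\int_0^K\lambda\le K\lambda_0+\frac Km\cdot\frac{8W\lambda_1}{\eta}=O(b^{-3}).
\]
Consequently
\begin{equation}\label{rho}
1-\eta^2/64\le\rho\le1\qquad\text{on }[0,K].
\end{equation}

\smallskip
\emph{Step 2: the torus curve.} Let $\omega_j:=\pi b^j/m$, so that $\omega_j\le\omega_L=1/W$. The function
\[
\Gamma(\ell):=\|\Phi(t+\ell)-\Phi(t)\|^2=\frac2{L+1}\sum_{j=0}^L(1-\cos\omega_j\ell)
\]
is even and $2m$-periodic. We claim that
\begin{equation}\label{Gam}
\begin{gathered}
\Gamma(\ell)\ge\eta^2\min(1,\ell/W)^2,\qquad |\Gamma'(\ell)|\le\frac2W\min(1,\ell/W)\qquad(0\le\ell\le m),\\
\Gamma'(\ell)\ge\eta^2\ell/W^2\qquad(0\le\ell\le3W/2).
\end{gathered}
\end{equation}
The first bound uses $2-2\cos x\ge(2x/\pi)^2$ on $[0,\pi]$. If $\ell\le\pi W$, apply this to the term $j=L$. Otherwise apply it to a term with $\pi/b<\omega_j\ell\le\pi$, which exists because $\omega_0\ell\le\pi<\omega_L\ell$. The second bound is immediate. For the third, all terms of $\Gamma'$ are nonnegative, and $\sin(\ell/W)\ge\ell/(2W)$.

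\smallskip
\emph{Step 3: distances decrease.} Let $s,t\in(0,K)$ be nonintegers with $t-s\in\Z$. After exchanging them if necessary, $t\equiv s+\ell\pmod{2m}$ with $\ell\in\{0,\dots,m\}$. For any function $X$, write $[X]:=X(t)-X(s)$. Put
\[
a:=\min(1,\ell/W),\qquad \bar\lambda:=\tfrac12\big(\lambda(s)+\lambda(t)\big).
\]
Let $\iota:=1$ if $\min(h(s),h(t))<W$, and $\iota:=0$ otherwise. Let $\chi:=1$ if $\ell\le W$ and $(s,s+\ell)$ meets $m\Z$, and $\chi:=0$ otherwise. We always have $|[\varphi]|\le\delta Wa$, and
\begin{equation}\label{cases}
\begin{aligned}
&\chi=0:&&|[\psi']|\le2\iota a,\qquad|[\varphi']|\le2\delta\iota a;\\
&\chi=1:&&-2\le[\psi']\le-1,\qquad|[\varphi']|\le2\delta,\qquad\ell\ge1 .
\end{aligned}
\end{equation}
The map $\theta$ commutes with translation by $2m$ and has slopes in $[1/2,3/2]$. So the distance from $[\theta]$ to $2m\Z$ lies in $[\ell/2,3\ell/2]$. When $\chi=1$, the number $[\theta]$ is congruent modulo $2m$ to a point of $[\ell/2,3W/2]$. By \eqref{Gam},
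\begin{equation}\label{Gam2}
\Gamma([\theta])\ge\frac{\eta^2a^2}4,\qquad|\Gamma'([\theta])|\le\frac{3a}W,\qquad\text{and}\qquad\Gamma'([\theta])\ge\frac{\eta^2\ell}{2W^2}\ \text{ if }\chi=1 .
\end{equation}

The third component contributes $[\rho]^2+\rho(s)\rho(t)\Gamma([\theta])$ to $\|[\xi]\|^2$. The contribution of the first depends only on $t-s$. Differentiating with $t-s$ fixed, we obtain
\begin{equation}\label{der}
2\ip{[\xi]}{[\xi']}=-2[\rho][\lambda\rho]-2\bar\lambda\rho(s)\rho(t)\Gamma([\theta])+2[\varphi][\varphi']+\mu\rho(s)\rho(t)\Gamma'([\theta])[\psi'] .
\end{equation}

The first term is at most $-2\bar\lambda[\rho]^2+2|[\rho][\lambda]|$. If $\ell\le W$, then $|[\lambda]|\le\bar\lambda|[\log\lambda]|\le\bar\lambda\eta a/4$. If $\ell>W$, then $a=1$, $|[\lambda]|\le2\bar\lambda$ and $|[\rho]|\le\eta^2/64$. In both cases,
\[
2|[\rho][\lambda]|\le\bar\lambda\big([\rho]^2+\eta^2a^2/16\big).
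\]
Since $\rho(s)\rho(t)\ge1/2$, the first two terms of \eqref{der} sum to at most $-\bar\lambda([\rho]^2+\eta^2a^2/8)$.

Put $\Lambda:=b^3\eta^2=b/(L+1)$. By \eqref{cases} and \eqref{Gam2}, the last two terms of \eqref{der} sum to at most
\begin{align*}
\iota a^2(4\delta^2W+6\mu/W)&\le10\,\iota\mu a^2/W&&\text{if }\chi=0,\\
4\delta^2\ell-\mu\eta^2\ell/(4W^2)&=-(\Lambda/4-4)\,\delta^2\ell&&\text{if }\chi=1 .
\end{align*}
Finally, $\bar\lambda\ge\lambda_0+\iota\lambda_1/4$, so that $\eta^2\bar\lambda\ge\Lambda\big(W^{-2}+\iota\mu/(4W)\big)$. Once $\Lambda\ge320$, these estimates combine to give
\begin{equation}\label{gain}
2\ip{[\xi]}{[\xi']}\le-\frac\Lambda8\Big(\frac{[\rho]^2+a^2}{W^2}+\chi\delta^2\Big).
\end{equation}

\smallskip
\emph{Step 4: admissibility.} By \eqref{sizes} and \eqref{cases}, the first two components of $[\xi']$ are $O(a/W+\chi\delta)$. The third component of $\xi'$ is $\rho Y$, where $Y:=\theta'\Phi'(\theta)-\lambda\Phi(\theta)$. We have $\|\Phi'\|\le1/W$ and $\lambda\le1/W$, and also
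\[
\|[\Phi(\theta)]\|=O(a),\qquad\|[\Phi'(\theta)]\|=O(a/W),\qquad|[\lambda]|=O(a/W),\qquad|[\theta']|\le2\mu(a+\chi).
\]
Hence $\|Y\|=O(1/W)$ and $\|[Y]\|=O(a/W+\chi\delta)$. It follows that
\[
\|[\xi']\|^2=O\Big(\frac{[\rho]^2+a^2}{W^2}+\chi\delta^2\Big).
\]
As $\Lambda\to\infty$ with $b$, \eqref{gain} gives $2\ip{[\xi]}{[\xi']}\le-\kappa\|[\xi']\|^2$. Take $(s,t)=(i-x,j-x)$ and integrate over $x\in(0,1)$. Jensen's inequality then yields \eqref{adm} for $1\le i,j\le K$.

For the center, note that $2\ip{\xi}{\xi'}=2\varphi\varphi'-2\lambda\rho^2$. The term $2\varphi\varphi'$ vanishes where $h\ge W$, and elsewhere $|2\varphi\varphi'|\le\delta^2W\le\lambda/2$. Since $\|\xi'\|=O(1/W)$ and $\lambda\ge b^3/W^2$,
\[
-3\lambda\le2\ip{\xi}{\xi'}\le-\lambda/2\le-\kappa\|\xi'\|^2 .
\]
Integration over $(k-1,k)$ gives \eqref{adm} for the pair $(k,*)$ with $\xi^*=0$. By \eqref{sizes}, it also gives $0\le\se_k(\xi)\le\frac32(\lambda_0+\lambda_1)\le\delta/2$.

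\smallskip
\emph{Step 5: the direction $u$.} We have $\ip{u}{\xi(t)}=\cos(\pi t/m)+\varphi(t)$. Since $2\pi W/m^2=2b^{-7L}\ge\delta$, for $0<t<m$ we get
\[
-\ip{u}{\xi'(t)}=\frac\pi m\sin\frac{\pi t}m+\delta\Big(1-\frac{h(t)}W\Big)_+\ge\frac{2\pi h(t)}{m^2}+\delta\Big(1-\frac{h(t)}W\Big)_+\ge\delta .
\]
A shift by the integer $m$ reverses the sign of $\ip{u}{\xi(t)}$. The remaining assertions follow by integration over $(k-1,k)$.
\end{proof}

We first obtain a lower bound at every prescribed horizon, in a dimension that does not depend on the horizon.

\begin{theorem}\label{thm:horizon}
Let $\sigma>0$, $\tau\in(0,(1+\sqrt5)/2)$ and $L\ge3$. There are constants $c_1,D_1>0$ with the following property. For every $k\ge1$, there is a problem \eqref{Pd} with $d=2L+5$, a piecewise affine $p$ and a KKT point, on which some run with $S=T=0$ and $D\le D_1$ satisfies
\[
\min_{1\le i\le k}|F(x^i,y^i)-F^*|\ge c_1k^{-\beta_L}.
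\]
\end{theorem}

\begin{proof}
Take the least $b$ in the range of Proposition~\ref{prop:orbit} for which $K\ge k$. Then $K/k$ is bounded in terms of $L$ and $\tau$. By \eqref{transl}, $|\se_i(\xi+u)|\ge\delta/2=K^{-\beta_L}/2$ for $1\le i\le K$. Apply Lemma~\ref{lem:real} to $\xi+u$.
\end{proof}

\subsection{A single problem}

The estimates \eqref{LST} concern a fixed problem as $k\to\infty$, so examples that depend on $k$ do not by themselves limit them. We now insert small copies of our orbit into one infinite orbit. We do so by a Baire category argument in a space of nonexpansive maps, a technique that goes back to De Blasi and Myjak \cite{DM}.

\begin{theorem}\label{thm:single}
Let $\sigma>0$, $\tau\in(0,(1+\sqrt5)/2)$ and $L\ge3$, and let $\{\epsilon_k\}$ be a positive sequence tending to zero. There is a problem \eqref{Pd} with $d=2L+6$, a Lipschitz convex $p$ and a KKT point, on which some run with $S=T=0$ satisfies
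\[
\limsup_{k\to\infty}\frac{k^{\beta_L}}{\epsilon_k}\min_{1\le i\le k}|F(x^i,y^i)-F^*|=\infty
\qquad\text{and}\qquad
\limsup_{k\to\infty}\frac{k}{\epsilon_k}\min_{1\le i\le k}\|r^i\|^2=\infty .
\]
\end{theorem}

\begin{proof}
Let $\mathbb B$ be the closed unit ball of $\R^{2L+6}$, and let $\vartheta:=1/(1+\kappa)\le1/3$. Consider the triples $(H,\zeta^0,o)$, where $H:\mathbb B\to\mathbb B$ is nonexpansive, $\zeta^0\in\mathbb B$ and $o\in\R^{2L+6}$. With the uniform distance on $H$, they form a complete metric space. A triple determines the orbit
\[
\zeta^k:=(1-\vartheta)\zeta^{k-1}+\vartheta H(\zeta^{k-1}),
\]
and each $\zeta^k$ depends continuously on the triple. The map $H$ has a fixed point by Brouwer's theorem, so $\zeta+o$ is admissible by \eqref{ne}. For $j\ge1$, define the open sets of triples
\begin{align*}
{\cal U}_j&:=\Big\{\min_{1\le i\le k}|\se_i(\zeta+o)|>j\epsilon_kk^{-\beta_L}\ \text{ for some }k\ge j\Big\},\\
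{\cal V}_j&:=\Big\{\min_{1\le i\le k}\|\Delta\zeta^i\|^2>j\epsilon_k/k\ \text{ for some }k\ge j\Big\}.
\end{align*}
It suffices to show that these sets are dense. Baire's theorem then gives a triple that lies in all of them, and we apply Lemma~\ref{lem:real} to $\zeta+o$.

\smallskip
\emph{Step 1: preparation.} We modify a given triple by arbitrarily small amounts. Multiplying $H$ by a number slightly below $1$, we make its Lipschitz constant at most some $\ell_0<1$. Its fixed point $\bar\zeta$ is then unique and interior to $\mathbb B$. Next we precompose $H$ with the proximal mapping of a small multiple of $\|\cdot-\bar\zeta\|$. This keeps the Lipschitz bound and makes $H$ equal to $\bar\zeta$ near $\bar\zeta$. We also arrange that $\zeta^0\ne\bar\zeta$.

The map $(1-\vartheta)I+\vartheta H$ is a strict contraction, and it is injective because $\vartheta<1/2$. Hence $\zeta^k\ne\bar\zeta$ and $\Delta\zeta^k\ne0$ for all $k$, and there is $v\ne0$ such that
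\begin{equation}\label{ray}
\zeta^k=\bar\zeta+(1-\vartheta)^kv\qquad\text{for all large }k .
\end{equation}
By \eqref{transl}, moving $o$ off countably many hyperplanes and one line ensures two things: $\se_k(\zeta+o)\ne0$ for all $k$, and the projection $o'$ of $\bar\zeta+o$ onto $v^\perp$ is nonzero. For large $k$, the number $\se_k(\zeta+o)$ is a fixed linear combination of $(1-\vartheta)^k$ and $(1-\vartheta)^{2k}$. It therefore has an eventually constant sign $\varsigma\in\{-1,1\}$.

\smallskip
\emph{Step 2: insertion.} Choose $n$ so large that \eqref{ray} holds and the sign is $\varsigma$ for all $k\ge n-1$. We also require that the closed ball of radius $s:=\|\zeta^{n-1}-\bar\zeta\|$ about $\bar\zeta$ lie in $\mathbb B$, and that $H=\bar\zeta$ on it. The radius $s$ can be made arbitrarily small. Fix $t>0$ with
\[
8t\le(1-\ell_0)\vartheta s\qquad\text{and}\qquad 4t\le\|o'\| .
\]
Let $\xi^0,\dots,\xi^K$ be any admissible sequence in $\R^{2L+5}$ with center $0$ and norms at most $2$. Let $U:\R^{2L+5}\to v^\perp$ be any linear isometry. Put $\tilde\zeta^k:=\zeta^k$ for $k\le n$, and
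\[
\tilde\zeta^{n+i}:=\zeta^{n+i}+tU(\xi^i-\xi^0)\qquad(0\le i\le K).
\]
We claim that $\tilde\zeta$ is the beginning of the orbit of a nonexpansive map $\widetilde H:\mathbb B\to\mathbb B$ within distance $s$ of $H$.

Let $\widetilde H:=H$ on ${\cal A}:=\{\zeta\in\mathbb B:\|\zeta-\bar\zeta\|\ge s\}$, a set that contains $\zeta^0,\dots,\zeta^{n-1}$. At the new points, the required values are
\[
\widetilde H(\tilde\zeta^{n+i-1}):=\bar\zeta+tU\big(\xi^{i-1}+(1+\kappa)\Delta\xi^i-\xi^0\big)\qquad(1\le i\le K).
\]
Among the new points, $\widetilde H$ is nonexpansive by \eqref{ne} and because the range of $U$ is orthogonal to $v$. Each new point $\tilde\zeta$ lies within $(1-\vartheta)s+4t\le(1-\vartheta/2)s$ of $\bar\zeta$. So $H(\tilde\zeta)=\bar\zeta$, and $\tilde\zeta$ is at distance at least $\vartheta s/2$ from ${\cal A}$. Also $\|\widetilde H(\tilde\zeta)-\bar\zeta\|\le4t$ by \eqref{ne}. Thus, for $\zeta\in{\cal A}$,
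\[
\|\widetilde H(\zeta)-\widetilde H(\tilde\zeta)\|\le\ell_0\|\zeta-\tilde\zeta\|+4t\le\|\zeta-\tilde\zeta\| .
\]
Extend $\widetilde H$ by Kirszbraun's theorem and project its values onto $\mathbb B$. On the sphere of radius $s$ about $\bar\zeta$ we have $\widetilde H=\bar\zeta$, so $\|\widetilde H-H\|\le s$ inside it. This proves the claim. Note that $n$ and $t$ do not depend on $K$, $\xi$ or $U$.

\smallskip
\emph{Step 3: ${\cal U}_j$ is dense.} Take $\xi$ from Proposition~\ref{prop:orbit}. Since $\|\varsigma u+\xi^0\|<4\le\|o'\|/t$, there is $a\ge1$ with $\|\varsigma au+\xi^0\|=\|o'\|/t$. Choose $U$ so that $tU(\varsigma au+\xi^0)=o'$. Splitting $\tilde\zeta+o$ into its components along $v$ and in $v^\perp$, and using \eqref{transl}, we get
\[
\se_{n+i}(\tilde\zeta+o)=\se_{n+i}(\zeta+o)+t^2\big(\se_i(\xi)-\varsigma a\ip{u}{\Delta\xi^i}\big)\qquad(1\le i\le K).
\]
The second term has absolute value at least $t^2\delta/2$. For $i\le m$, both terms have the sign $\varsigma$. For $i>m$, the first term is $O((1-\vartheta)^m)=o(\delta)$ as $b\to\infty$. The first $n$ values $\se_i(\tilde\zeta+o)$ are nonzero and do not depend on $b$. So, for large $b$,
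\[
\min_{1\le i\le n+K}|\se_i(\tilde\zeta+o)|\ge\tfrac14t^2K^{-\beta_L}.
\]
As $\epsilon_k\to0$, the triple $(\widetilde H,\zeta^0,o)$ belongs to ${\cal U}_j$ for large $b$.

\smallskip
\emph{Step 4: ${\cal V}_j$ is dense.} Take instead $\xi^i:=(1-\vartheta+\vartheta e^{{\rm i}/\sqrt K})^i\in\mathbb C\subset\R^{2L+5}$, with any $U$. This sequence is admissible with center $0$, since \eqref{ne} is then a rotation. From $|\xi^1|^2\ge1-1/(4K)$ we get $|\xi^i|^2\ge3/4$ for $i\le K$. Hence
\[
\|\Delta\tilde\zeta^{n+i}\|^2\ge t^2|\Delta\xi^i|^2\ge\frac{t^2\vartheta^2}{4K}\qquad(1\le i\le K).
\]
The first $n$ increments are nonzero and fixed. So $(\widetilde H,\zeta^0,o)\in{\cal V}_j$ for large $K$.
\end{proof}

Given $\eps\in(0,1)$, choose $L=O(1/\eps)$ with $\beta_L\le7/10+\eps/2$, and take $\epsilon_k=k^{-\eps/2}$. Theorem~\ref{thm:single} then gives \eqref{low}. Together with Theorem~\ref{thm:upper}, this shows that the assertion
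\[
\min_{1\le i\le k}|e_i|=o(k^{-\beta})\quad\text{for every problem and run satisfying Assumptions~\ref{as:smooth}--\ref{as:par}}
\]
is true for $\beta<7/10$ and false for $\beta>7/10$. Since $R_i\ge\|r^i\|$, Theorem~\ref{thm:single} also shows that $o(1/k)$ in the first estimate of \eqref{LST} cannot be replaced by $O(\epsilon_k/k)$ for any prescribed $\epsilon_k\to0$.

\begin{remark}
We have not decided the assertion at the endpoint $\beta=7/10$ itself. Nor have we found the critical exponent in a given dimension $d$; our results place it between $7/10$ and $7/10+O(1/d)$. Finally, the bounds of Theorem~\ref{thm:single} hold along subsequences, and we do not claim that one problem attains them for all large $k$.
\end{remark}

\end{document}
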